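\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\lT}{\mathsf{T}}
\newcommand{\lH}{\mathsf{H}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pth}{P_{\mathrm{th}}}

\begin{document}

\title{Delay-Optimal Threshold Policies with Markovian Arrivals: A Proof by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the threshold theorem of Zhao, Chen, Lee, and Shroff for a single link with a finite buffer that may not overflow. Power is convex in the transmission rate, and the channel is static or has i.i.d.\ block fading. Arrivals form an irreducible Markov chain whose peak is at most the maximum rate and whose mean is positive and below that rate. The theorem says that, under any feasible average power constraint, the average delay is minimized by a queue-length threshold policy that randomizes in at most one state, between two adjacent rates. We encode a policy by words in two letters, ``transmit'' and ``hold'', and give each letter a marginal cost. If these costs are in nondecreasing order, the policy minimizes a weighted sum of power and delay. As the weight of delay falls, the order is maintained by swapping adjacent letters, and the constrained optimum lies within a single swap. The argument uses no value iteration, linear programming, or existence theorem for Markov decision processes. It also gives independence of the initial state, the shape of the delay-power tradeoff curve, and the order of the thresholds across channel states whose marginal powers are ordered.
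\end{abstract}

\section{Introduction}

A transmitter can save energy by spreading a burst of packets over several timeslots, or by waiting for a better channel. Either choice delays the packets. It is therefore natural to ask for the least average delay that a given average power allows, and for a simple policy that attains it.

This tradeoff was studied through dynamic programming by Collins and Cruz \cite{CC} and by Berry and Gallager \cite{BG}. Monotonicity of the optimal rate was investigated in \cite{GKS,DK,ABK} by means of convexity and related properties of value functions. In \cite{CCLS1,CCLS2}, Chen, Chen, Lee, and Shroff showed for i.i.d.\ arrivals that the constrained problem is solved by a threshold policy with one randomized state. In \cite{ZCLS}, Zhao, Chen, Lee, and Shroff extended this result to Markovian arrivals, over both Additive White Gaussian Noise (AWGN) and block fading channels. Their result \cite[Theorems 6 and 8]{ZCLS} is the subject of this paper.

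The proofs known to us combine two bodies of theory. Dynamic programming first gives a threshold policy for a fixed Lagrange multiplier. Here convexity has to be carried through value or policy iteration \cite{ZCLS,CCLS1}, or through a vanishing-discount limit, as in the binary-rate model of \cite{ZTW}. The constraint is then restored by the theory of Constrained Markov Decision Processes (CMDPs) \cite{BR,Altman}, or by the geometry of state-action frequencies, for which see also \cite{LJS,LP}. In \cite{ZCLS}, joining the two parts takes a reduction to unichains, an analysis of adjacent vertices, a renewal formula for mixtures, and a perturbation for degenerate vertices. The delicate point is that the two policies to be mixed must be threshold-based and must also differ in only one state.

In this work, one finite construction replaces both parts. We describe a policy by words in which the $q$th letter says whether the $q$th packet is transmitted or held. Every such policy is threshold-based, and swapping two adjacent letters changes it in at most one state. Both structural properties thus hold by construction. Optimality comes from the fact that the first $q$ entries of a sorted list have the least sum among all choices of $q$ entries. We use only elementary facts about finite Markov chains and the intermediate value theorem, and ties need no perturbation.

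We prove the theorem for every feasible power constraint and every initial state, against all history-dependent policies. The displayed formula in \cite{ZCLS} has a misplaced index at the randomized state, which we correct as explained in Remark~\ref{rem:index}. The construction also bounds the number of segments of the tradeoff curve by a quantity linear in the buffer size.

Several ingredients are borrowed. Following an optimal solution through single pivots as a price varies is the parametric method of Gass and Saaty \cite{GS}. Its closest relative here is the downshift algorithm of Ni\~no-Mora \cite{NM}, which lowers the action in one state at a time and is valid under two conditions that must be verified for each model. Minimizing a sum of convex sequences by merging their increments is classical marginal analysis \cite{Fox}. Differences of value functions are used for rate control in \cite{GH,Ata}, and marginal values are compared with the slopes of a power function in \cite{SLW}. The telescoping, drift, and coupling arguments below are also standard. What we add is the observation that, for a policy given by words, the marginal costs solve an absorbing linear system whose order can be maintained by swaps in one direction.

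Section II fixes the model. Section III proves three lemmas on marginal costs, and Section IV deduces the threshold theorem and the tradeoff curve. Section V compares channel states, Section VI works out an example, and Section VII concludes.

\section{System Model}

We use the model of \cite{ZCLS}. In timeslot $n$, a batch of $a[n]\le A$ packets enters a buffer of size $Q\ge A$, after which the queue length is $q[n]$. The transmitter sends $s[n]\le S$ packets, where $S\ge A$, and holds the remaining $y[n]=q[n]-s[n]$. Thus
\begin{equation}
q[n+1]=y[n]+a[n+1].
\end{equation}
Put $B=Q-A$. Underflow and overflow are forbidden, so an integer rate $s$ is \emph{feasible} at queue length $q$ when
\begin{equation}
0\le s\le S\quad\text{and}\quad 0\le q-s\le B.
\end{equation}

The arrivals form an irreducible Markov chain on a subset of $\{0,\dots,A\}$, with transition probabilities $\gamma_{a,a'}$ and steady-state mean $\alpha$. We assume $0<\alpha<S$, which is automatic unless the arrivals are constant.\footnote{If $\alpha=0$, the delay is undefined. If $\alpha=S$, then $a[n]\equiv S$ and every policy sends $S$ packets in all but boundedly many slots. All policies then have the same average power, and the threshold policy $s=\min\{q,S\}$ is optimal because it minimizes the queue length on every sample path.}
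The channel states $\iota[n]\in\{1,\dots,L\}$ are i.i.d.\ with probabilities $\eta_\iota>0$, independently of the arrivals. The AWGN channel is the case $L=1$. The pair $z[n]=(a[n],\iota[n])$ is an irreducible Markov chain on a finite set $\cZ$, with transition probabilities
\begin{equation}
\kappa(z,z')=\gamma_{a,a'}\eta_{\iota'}.
\end{equation}
Throughout, $z$ stands for $(a,\iota)$ and $z'$ for $(a',\iota')$.

Sending $s$ packets in channel state $\iota$ takes power $P_\iota(s)$, where $P_\iota$ is increasing and convex with $P_\iota(0)=0$. The marginal powers
\begin{equation}
p_\iota(s)=P_\iota(s)-P_\iota(s-1),\qquad 1\le s\le S,
\end{equation}
are therefore nondecreasing in $s$. We write $\rho[n]=P_{\iota[n]}(s[n])$.

A policy $\bF$ chooses a feasible rate in each slot, possibly at random, from the history up to that slot. It is \emph{stationary} if it chooses rate $s$ in state $(q,z)$ with a fixed probability $f_{q,z}^s$. A stationary policy is \emph{unichain} if its Markov chain has exactly one closed class. For a given initial state, the average power and the average delay are
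\begin{equation}
P_{\bF}=\limsup_{N\to\infty}\frac1N\sum_{n=1}^{N}\E\{\rho[n]\},\qquad
D_{\bF}=\limsup_{N\to\infty}\frac1{\alpha N}\sum_{n=1}^{N}\E\{q[n]\}.
\end{equation}
These are limits for stationary policies, and they do not depend on the initial state for unichain policies. The problem is
\begin{equation}\label{eq:cmdp}
\min_{\bF}\ D_{\bF}\qquad\text{s.t.}\quad P_{\bF}\le\Pth .
\end{equation}
We call $\Pth$ \emph{feasible} if some policy meets the constraint from some initial state.

\section{Marginal Costs for the Delay-Power Tradeoff}

In this section, we charge a price $\lambda>0$ per queued packet per slot, so that a policy costs $P_{\bF}+\lambda\alpha D_{\bF}$. We first define word policies and their marginal costs. We then show that sorted marginal costs imply optimality and the unichain property. Finally, we determine how they vary with $\lambda$.

\subsection{Word Policies}

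A \emph{word policy} $\bW$ assigns to each $z\in\cZ$ a word $W_z$ consisting of $S$ letters $\lT$ (transmit) and $B$ letters $\lH$ (hold). Let $s_{\bW}(q,z)$ and $y_{\bW}(q,z)$ count the letters $\lT$ and $\lH$, respectively, among the first $q$ letters of $W_z$. In state $(q,z)$, the policy sends $s_{\bW}(q,z)$ packets and holds $y_{\bW}(q,z)$. This rate is feasible, and both counts are nondecreasing in $q$.

The words have length $M=S+B\ge Q$, and it is convenient to allow all $0\le q\le M$ as states. The chain moves from $(q,z)$ to $(y_{\bW}(q,z)+a',z')$ with probability $\kappa(z,z')$, so the extra states $q>Q$ are never entered. For $q\ge1$, we call $(q,z)$ a $\lT$-state or an $\lH$-state according to the $q$th letter of $W_z$.

The \emph{marginal costs} $m(q,z)$, $1\le q\le M$, are defined by the linear system
\begin{equation}\label{eq:m}
m(q,z)=
\begin{cases}
p_\iota(s), & \text{if letter $q$ of $W_z$ is its $s$th $\lT$},\\
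d(y,z), & \text{if letter $q$ of $W_z$ is its $y$th $\lH$},
\end{cases}
\end{equation}
where $d$ abbreviates
\begin{equation}\label{eq:d}
d(y,z)=\lambda+\sum_{z'}\kappa(z,z')\,m(y+a',z'),\qquad 1\le y\le B.
\end{equation}
In other words, a transmitted packet pays its marginal power, while the $y$th held packet pays $\lambda$ and returns in position $y+a'$.

We say that $\bW$ is \emph{sorted at $\lambda$} if \eqref{eq:m} has a solution $m$ that is nondecreasing in $q$ for every $z$. Such a solution is called a \emph{certificate} of $\bW$ at $\lambda$.

\subsection{Optimality from an Arbitrary Initial State}

\begin{lemma}\label{lem:opt}
Let $m$ be a certificate of a word policy at $\lambda>0$. There is a constant $g$ such that
\begin{equation}\label{eq:line}
P_{\bF}+\lambda\alpha D_{\bF}\ge g
\end{equation}
for every policy and every initial state. Equality holds for every stationary policy that, in each state, uses only rates prescribed by word policies having the certificate $m$ at $\lambda$.
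\end{lemma}

\begin{IEEEproof}
The list $m(\cdot,z)$ consists of $p_\iota(1),\dots,p_\iota(S)$ and $d(1,z),\dots,d(B,z)$ in nondecreasing order. Hence $V(q,z)=\sum_{j=1}^q m(j,z)$ is the least sum of $q$ of these entries. For a feasible rate $s$ and $y=q-s$, this gives
\begin{align}
V(q,z)&\le\sum_{j=1}^{s}p_\iota(j)+\sum_{j=1}^{y}d(j,z)\notag\\
&=P_\iota(s)+\lambda y+\sum_{z'}\kappa(z,z')\bigl[V(y+a',z')-V(a',z')\bigr],
\end{align}
with equality at the rate of any word policy with certificate $m$. Applying this in slot $n$, where $y[n]=q[n+1]-a[n+1]$, we get
\begin{align}
\E\{\rho[n]+\lambda q[n+1]\}\ge{}&\E\bigl\{V(q[n],z[n])-V(q[n+1],z[n+1])\bigr\}\notag\\
&+\E\bigl\{\lambda a[n+1]+V(a[n+1],z[n+1])\bigr\}.
\end{align}
Now average over $n$. The first term on the right telescopes. The second involves only the irreducible chain $z[n]$, so its average tends to a constant $g$ that depends on neither the policy nor the initial state.
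\end{IEEEproof}

We say that $\bW$ \emph{drains} if, from every state, its chain can reach a state with $y_{\bW}=0$.

\begin{lemma}\label{lem:drain}
If $\bW$ is sorted at some $\lambda>0$, then it drains and is unichain.
\end{lemma}

\begin{IEEEproof}
If $\bW$ does not drain, there is a nonempty closed set of states on which $y_{\bW}\ge1$. Let $(q,z)$ minimize the certificate $m$ on this set, and put $y=y_{\bW}(q,z)$. The $y$th $\lH$ of $W_z$ has position at most $q$, and the sum in \eqref{eq:d} averages $m$ over the successors of $(q,z)$. Hence $m(q,z)\ge d(y,z)\ge\lambda+m(q,z)$, a contradiction.

Next take two closed classes. Since $z[n]$ is irreducible, they contain states $(q_1,z)$ and $(q_2,z)$ with the same $z$, say with $q_1\le q_2$. Drive both queues by a path of $z[n]$ that brings the second to $y_{\bW}=0$. As $y_{\bW}$ is nondecreasing in $q$, the first queue never exceeds the second, so it too holds no packet at that time. The two states agree one slot later, and the classes coincide.
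\end{IEEEproof}

\subsection{Dependence on the Price of Delay}

For $1\le q<M$, we call $\delta(q,z)=m(q+1,z)-m(q,z)$ a \emph{gap}. Its type is $\lT\lT$, $\lT\lH$, $\lH\lT$, or $\lH\lH$, according to letters $q$ and $q+1$ of $W_z$. The next lemma shows that only gaps between unequal letters need to be watched.

\begin{lemma}\label{lem:gap}
If $\bW$ drains, then \eqref{eq:m} has a unique solution for every $\lambda>0$. Moreover,
\begin{enumerate}
\item the $\lT\lH$ gaps are strictly increasing affine functions of $\lambda$, and the $\lH\lT$ gaps are strictly decreasing ones;
\item $\bW$ is sorted at $\lambda$ whenever all $\lT\lH$ and $\lH\lT$ gaps are nonnegative.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Every $\lH$-state has $y_{\bW}\ge1$. Since $\bW$ drains, the chain therefore leaves the $\lH$-states in finite expected time. It does so through a state with $q\ge1$, that is, a $\lT$-state. Thus \eqref{eq:m} is the first-step system of an absorbing chain. Its unique solution is
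\begin{equation}
m(q,z)=\E_{q,z}\{p_{\iota[\tau]}(s[\tau])\}+\lambda\,\E_{q,z}\{\tau\},
\end{equation}
where $\tau\ge0$ is the first time at a $\lT$-state. The coefficient of $\lambda$ is zero at $\lT$-states and positive at $\lH$-states, which proves 1).

For 2), the $\lT\lT$ gaps are nonnegative by convexity, so any negative gap has type $\lH\lH$. For an $\lH\lH$ gap, $y=y_{\bW}(q,z)$ satisfies $1\le y<B$, and
\begin{equation}
\delta(q,z)=d(y+1,z)-d(y,z)=\sum_{z'}\kappa(z,z')\,\delta(y+a',z'),
\end{equation}
where $1\le y+a'<M$. So an $\lH\lH$ gap is the average of the gaps at the successor states. If the least gap were negative, the states attaining it would thus form a closed set of $\lH$-states. This is impossible because $\bW$ drains.
\end{IEEEproof}

\section{Threshold-Based Optimal Transmission Policy}

In this section, we first lower $\lambda$ toward zero while keeping the policy sorted. We then solve \eqref{eq:cmdp} by mixing two consecutive policies, and finally read off the tradeoff curve.

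\subsection{Deterministic Policies for the Lagrangian Relaxation}

Let $\bW^0$ be the word policy in which every word is $\lT^S\lH^B$. It always sends as much as possible.

\begin{theorem}\label{thm:sweep}
There are word policies $\bW^0,\dots,\bW^K$, with $K\le SB|\cZ|$, and prices $\lambda_0\ge\dots\ge\lambda_K>0$ such that
\begin{enumerate}
\item $\bW^0$ is sorted at every $\lambda\ge\lambda_0$, and $\bW^K$ is sorted at every $\lambda\in(0,\lambda_K]$;
\item for $1\le k\le K$, the policy $\bW^k$ arises from $\bW^{k-1}$ by changing one adjacent pair $\lT\lH$ to $\lH\lT$, and the two policies have a common certificate at $\lambda_k$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Under $\bW^0$ we have $y[n+1]=\max\{y[n]+a[n+1]-S,0\}$. Since $a[n]\le S$ always and $a[n]<S$ infinitely often, $\bW^0$ drains. It has no $\lH\lT$ gap, so by Lemma~\ref{lem:gap} it is sorted at all $\lambda$ from some $\lambda_0>0$ on.

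Suppose that $\bW^k$ is sorted at $\lambda_k$. It drains by Lemma~\ref{lem:drain}, so Lemma~\ref{lem:gap} applies. As $\lambda$ decreases from $\lambda_k$, the $\lH\lT$ gaps grow, and $\bW^k$ stays sorted as long as its $\lT\lH$ gaps are nonnegative. If none of them vanishes on $(0,\lambda_k]$, stop with $K=k$. Otherwise, let $\lambda_{k+1}$ be the largest price in $(0,\lambda_k]$ at which one vanishes, and swap the two letters of one such gap to get $\bW^{k+1}$. These letters have equal marginal costs at $\lambda_{k+1}$, so the same $m$ solves \eqref{eq:m} for $\bW^{k+1}$. It is the common certificate, and $\bW^{k+1}$ is sorted at $\lambda_{k+1}$.

Each swap moves one of the $S|\cZ|$ letters $\lT$ past an $\lH$ to its right. This can happen at most $B$ times to each of them, so the process stops with $K\le SB|\cZ|$.
\end{IEEEproof}

By Lemma~\ref{lem:drain}, each $\bW^k$ is unichain. We denote its average power and delay by $(\hat P_k,\hat D_k)$.

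\subsection{The Optimal Policy under a Power Constraint}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
In the model of Section II, let $\Pth$ be feasible. Then there is a stationary unichain policy $\bF^*$ that solves \eqref{eq:cmdp} from every initial state and has the following form. For each $z\in\cZ$ there are thresholds
\begin{equation}
-1=q^*(-1,z)<0\le q^*(0,z)\le\dots\le q^*(S,z)=Q
\end{equation}
such that
\begin{equation}\label{eq:threshold}
f_{q,z}^s=1\qquad\text{for } q^*(s-1,z)<q\le q^*(s,z),
\end{equation}
except in at most one state. The exceptional state has the form $(q,z)=(q^*(s^*,z^*),z^*)$ with $s^*<S$, and in it
\begin{equation}\label{eq:mix}
f_{q,z}^{s^*}+f_{q,z}^{s^*+1}=1.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:opt}, whenever $\bW^k$ is sorted at $\lambda$, every policy satisfies
\begin{equation}
P_{\bF}+\lambda\alpha D_{\bF}\ge\hat P_k+\lambda\alpha\hat D_k
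\end{equation}
from every initial state. Taking $k=0$ and $\lambda\to\infty$ gives $D_{\bF}\ge\hat D_0$. Taking $k=K$ and $\lambda\to0$ gives $P_{\bF}\ge\hat P_K$, and hence $\hat P_K\le\Pth$. Let $k$ be the least index with $\hat P_k\le\Pth$, and set
\begin{equation}\label{eq:defq}
q^*(s,z)=\max\{q\le Q:\ s_{\bW^k}(q,z)\le s\},\qquad 0\le s\le S.
\end{equation}
With these thresholds, \eqref{eq:threshold} describes $\bW^k$. If $k=0$, we take $\bF^*=\bW^0$.

Otherwise $\hat P_k\le\Pth<\hat P_{k-1}$. Suppose that the $k$th swap is in positions $j,j+1$ of the word indexed by $z^*$. Then $\bW^{k-1}$ and $\bW^k$ differ only in state $(j,z^*)$, where they use rates $s^*+1$ and $s^*$, say. We have $j\le Q$ because their powers differ, and $j=q^*(s^*,z^*)$ because letter $j+1$ is a $\lT$ after the swap. Hence each mixture
\begin{equation}
\bF_\epsilon=\epsilon\bW^{k-1}+(1-\epsilon)\bW^k,\qquad 0\le\epsilon\le1,
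\end{equation}
which uses rate $s^*+1$ with probability $\epsilon$ at each visit to $(j,z^*)$, has the required form.

For $\epsilon<1$, every closed set of $\bF_\epsilon$ is closed under $\bW^k$, and $\bF_1=\bW^{k-1}$. So every $\bF_\epsilon$ is unichain. Its steady-state distribution is continuous in $\epsilon$, since it is unique and the balance equations pass to limits. By the intermediate value theorem, some $\bF^*=\bF_\epsilon$ has average power exactly $\Pth$. Finally, apply Lemma~\ref{lem:opt} to the common certificate at $\lambda_k$. For any policy with $P_{\bF}\le\Pth$,
\begin{equation}\label{eq:final}
\lambda_k\alpha D_{\bF}\ \ge\ g-P_{\bF}\ \ge\ g-\Pth\ =\ \lambda_k\alpha D_{\bF^*}.
\end{equation}
Thus $\bF^*$ is optimal.
\end{IEEEproof}

\begin{remark}\label{rem:index}
The displays in \cite[Theorems 6 and 8]{ZCLS} print $s^*-1$ where \eqref{eq:mix} has $s^*+1$. The proof given there mixes two adjacent threshold policies, which produces \eqref{eq:mix}, and the earlier statements \cite[Theorem 4]{CCLS1} and \cite[Theorem 3]{CCLS2} also have $s^*+1$. Section VI shows that the printed index cannot be taken literally.
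\end{remark}

\subsection{The Optimal Tradeoff Curve}

The proof above shows that \eqref{eq:cmdp} is infeasible for $\Pth<\hat P_K$ and has value $\hat D_0$ for $\Pth\ge\hat P_0$. The graph of its value over $[\hat P_K,\hat P_0]$ is the optimal tradeoff curve.

\begin{theorem}\label{thm:curve}
We have $\hat P_0\ge\dots\ge\hat P_K$, and the optimal tradeoff curve is the polygonal line through the points $(\hat P_k,\hat D_k)$. It is decreasing and convex, and consists of at most $S(Q-A)(A+1)L$ segments, some of which may be collinear. The two ends of each segment are attained by deterministic unichain threshold policies that differ in one state.
\end{theorem}

\begin{IEEEproof}
We have $y_{\bW^k}\ge y_{\bW^{k-1}}$, and both functions are nondecreasing in $q$. From the same initial state and along the same path of $z[n]$, the queue under $\bW^k$ is therefore at least as long, so $\hat D_k\ge\hat D_{k-1}$. Both points lie on the line $P+\lambda_k\alpha D=g$ of Lemma~\ref{lem:opt}, whence $\hat P_k\le\hat P_{k-1}$. By \eqref{eq:final}, the curve follows this line between them. Its slope $-1/(\alpha\lambda_k)$ is negative and nonincreasing in $k$, so the curve is decreasing and convex. The remaining claims follow from Theorem~\ref{thm:sweep} and $|\cZ|\le(A+1)L$.
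\end{IEEEproof}

\section{Order of the Thresholds for Block Fading Channels}

Theorems~\ref{thm:main} and~\ref{thm:curve} already cover block fading. In this section, we also recover the comparison between channel states in \cite[Theorem 9]{ZCLS}. Summing over $s$ shows that the hypothesis below is equivalent to the one used there.

\begin{theorem}\label{thm:order}
Suppose that $p_{\iota^+}(s)\le p_{\iota^-}(s)$ for all $s$ and all $\iota^-<\iota^+$. Then the policy in Theorem~\ref{thm:main} can be chosen so that
\begin{equation}
q^*\bigl(s,(a,\iota^+)\bigr)\le q^*\bigl(s,(a,\iota^-)\bigr)
\end{equation}
for all $s$, $a$, and $\iota^-<\iota^+$.
\end{theorem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Thus, in a channel state with lower marginal powers, each rate is reached at a queue length that is no larger.

\section{Numerical Example}

In this section, we run the construction on a small instance. Let $L=1$, $A=S=2$, and $Q=3$, with $P_1(1)=1$ and $P_1(2)=3$. Let the arrivals be i.i.d.\ and uniform on $\{0,1,2\}$, so that $\alpha=1$.

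The three words start as $\lT\lT\lH$, with marginal costs $(1,2,d)$. Equation \eqref{eq:d} reads $d=\lambda+(1+2+d)/3$, so $d=3(1+\lambda)/2$. All three $\lT\lH$ gaps vanish at $\lambda=1/3$, where three successive swaps turn the words into $\lT\lH\lT$. The formula for $d$ is unchanged and $d>1$, so there is no further swap. The tradeoff curve is the segment of the line $P+D/3=5/3$ from $(4/3,1)$ to $(7/6,3/2)$. In particular, the least delay for $\Pth=5/4$ is $5/4$.

This instance also justifies Remark~\ref{rem:index}. The average power equals $1$ plus the frequency of rate $2$, and the average delay equals $1$ plus the frequency of holding a packet. In a slot with two arrivals, either $q=3$, which forces sending two packets and holding one, or $q=2$, which allows rates $1$ and $2$. Always using rate $2$ at $(q,a)=(2,2)$ therefore gives power at least $4/3$, and always using rate $1$ gives delay at least $4/3$. For $\Pth=5/4$, every optimal stationary policy must then mix rates $1$ and $2$ at $q=2$. This is \eqref{eq:mix} with $s^*=1$. With the index $s^*-1$, these rates could be mixed only at the last threshold $q^*(2,z)$, which must equal $Q=3$.

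\section{Conclusion}

We have proved the threshold theorem of \cite{ZCLS} by keeping lists of marginal costs sorted as the price of delay falls. Sorted lists certify optimality and force a single closed class. Each swap changes the policy in at most one state, so the same sequence of swaps gives the threshold structure, the single randomization, and the optimal tradeoff curve.

\appendix[Proof of Theorem~\ref{thm:order}]

In the proof of Theorem~\ref{thm:sweep}, whenever several $\lT\lH$ gaps vanish at $\lambda_{k+1}$, swap one with the least channel index. We claim that, for all $a$ and $s$, the position of the $s$th $\lT$ in $W_{(a,\iota)}$ then remains nonincreasing in $\iota$. This proves the theorem, because for $s<S$ the threshold \eqref{eq:defq} is the smaller of $Q$ and the position just before the $(s+1)$th $\lT$.

The claim holds for $\bW^0$. A swap that moves the $s$th $\lT$ of $W_{(a,\iota^+)}$ from position $j$ to $j+1$ can break it only if, for some $\iota^-<\iota^+$, the $s$th $\lT$ of $W_{(a,\iota^-)}$ is also in position $j$. Suppose so, and put $y=j-s+1$. Before the swap, the first $\lH$ after position $j$ is the $y$th $\lH$ in both words. It has the same marginal cost $d$ in both, since $\kappa(z,\cdot)$ does not depend on the channel state. Sortedness, the vanishing of the chosen gap, and the hypothesis give, in turn,
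\begin{equation}
p_{\iota^-}(s)\le d=p_{\iota^+}(s)\le p_{\iota^-}(s).
\end{equation}
So the marginal costs of $W_{(a,\iota^-)}$ are constant from position $j$ up to its $y$th $\lH$. The letter before this $\lH$ is a $\lT$, so $W_{(a,\iota^-)}$ also has a vanishing $\lT\lH$ gap. This contradicts the choice of $\iota^+$ and proves the claim. \hfill$\blacksquare$

\end{document}
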